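# Minimax Prediction Rates for Sparse Additive Soft Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse additive models with soft trees as shape functions combine interpretability with differentiable training. Ibrahim, Afriat, Behdin and Mazumder bounded the prediction error of least squares over these models at rate $n^{-2/3}$ for main effects and about $n^{-0.42}$ for pairwise interactions. Their bounds are exponential in the depth $d$ and superlinear in the number $s$ of effects. We prove sharper bounds for the same estimator and any interaction order $t$, together with lower bounds. Under their Lipschitz assumption on the activation, the error is $O(s2^d\log n/n)$ regardless of the number of features, and one fixed activation attains this order. For the sigmoid, the minimax rate over worst-case designs has three regimes. Apart from a selection term that we also determine, it is $s2^d\log\log n/n$ for sufficiently many shallow trees, $s(\log n)^t/n$ at intermediate depths, and $s(d\log n)^{t/2}/n$ for $d\gtrsim\log n$. Least squares attains all three rates up to constants. For few shallow trees, and in a narrow range of depths, our bounds can differ by a factor $\log\log n$.

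## 1 Introduction

An additive model with interactions predicts a response from $x\in\mathbb R^p$ by a sum
$$f(x)=\sum_{J\in\mathbb J}T_J(x_J),\tag{1}$$
where each shape function $T_J$ depends on a small set $J$ of features. When there are few terms, each can be inspected separately. The GRAND-SLAMIN framework [1] takes the shape functions to be soft trees with sigmoid splits, and optionally imposes weak or strong hierarchy on $\mathbb J$.

Theorem 1 of [1] bounds the error of sparsity-constrained least squares in this model. Its proof treats a soft tree as a Lipschitz function. Counting parameters gives a better dependence on $n$, but charges $\log n$ for each of roughly $2^d$ parameters per tree. This leaves three questions: (i) Is the logarithm necessary? (ii) Must the error grow exponentially with depth? (iii) Can another estimator do substantially better? The answers to the first two turn out to depend on the activation.

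**Contributions.**

1. For sigmoid trees we prove an oracle inequality in which each parameter costs at most $\log\log n$, and the total cost is polynomial in depth. It holds for every bounded design and under either hierarchy constraint.
2. We prove matching lower bounds, including the powers of $d$ and $\log n$. We also construct a design on which the factor $\log\log n$ is necessary, although all weights are bounded.
3. For general Lipschitz activations we remove the dependence on $p$ from the parameter-counting bound, and show that the resulting bound is optimal.

## 2 Related Work

**Sparse additive models.** Rates that split into a selection term and an estimation term are known for smooth main effects [2, 3] and interactions [4, 5]. Neural shape functions are treated in [6], and hierarchical linear models in [7]. These results do not determine how the risk of soft trees depends on depth.

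**Soft trees and mixtures of experts.** The closest work is [1], whose model and assumptions we use. Nguyen, Ho and Rinaldo [8] obtain squared error $O_P(\log n/n)$ for softmax mixtures of experts of fixed size, including two-level trees, by covering the parameter space. Part (1) of our Theorem 1 uses this standard method, with an extra step that eliminates $p$.

**Polynomial methods.** Chebyshev approximation has been used to bound the size of analytic models [9] and logistic mixtures [10]. Zhang and Kileel [11] bound covering numbers of polynomial images and apply them to networks. Their bound contains the logarithm of the ambient dimension, which would be too costly here. We instead combine Warren's theorem [12] with Dudley's random separation argument [13].

Table 1: Squared prediction error, up to constants, for fixed noise level, weight bound and Lipschitz constant. The selection term $\Gamma\lesssim\log n$ and our conditions are given in Section 4.

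| Result | Activation | Upper bound | Matching lower bound |
|---|---|---|---|
| [1], $t=1$ | Lipschitz | $\big((s\log p+(sd2^d)^2)/n\big)^{2/3}$ | No |
| [1], $t=2$ | Lipschitz | $\big((s\log p+(sd2^d)^3)/n\big)^{1/(2+1/e)}$ | No |
| [8], fixed size | Softmax | $\log n/n$ | |
| Here | Lipschitz | $s2^d\log n/n$ | Yes |
| Here, shallow | Sigmoid | $s(\Gamma+2^d\log\log n)/n$ | For large $s$ |
| Here, intermediate | Sigmoid | $s(\log n)^t/n$ | Yes |
| Here, deep | Sigmoid | $s(d\log n)^{t/2}/n$ | Yes |

## 3 Problem Formulation

Fix an activation $\phi:\mathbb R\to[0,1]$. The sigmoid is $\phi(v)=1/(1+e^{-v})$. A soft tree of depth $0$ is a constant, called a leaf. A soft tree of depth $d\ge1$ is
$$T(x)=\phi(w^\top x)\,T_0(x)+\big(1-\phi(w^\top x)\big)\,T_1(x),$$
where $T_0,T_1$ have depth $d-1$. We call a depth-$d$ tree *admissible* if every weight has $\|w\|_2\le B$ and every leaf lies in $[-B,B]$, where $B>0$.

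There are $P=\sum_{k=1}^t\binom pk$ nonempty sets $J\subseteq[p]$ of size at most $t$. For $1\le s\le P$, let $\mathcal F$ be the class of sums (1) over at most $s$ such sets, with admissible trees. The cases $t=1,2$ are the two models of [1].

## 4 Statistical Theory

**Model Setup.** The design is deterministic, with $\|x_i\|_2\le1$. We observe $y_i=y_i^*+\varepsilon_i$ for $i\in[n]$, where $y^*$ is arbitrary and the $\varepsilon_i$ are independent $N(0,\sigma^2)$. We identify functions with their values on the design and write $\|f\|_n^2=n^{-1}\sum_i f(x_i)^2$. Let $f^*$ be a deterministic comparator and $\hat f$ an estimator. We assume:

**(A1)** The activation $\phi$ is $L$-Lipschitz. For the sigmoid we take $L=1/4$.

**(A2)** Both $\hat f$ and $f^*$ belong to $\mathcal F$, and $\|y-\hat f\|_n\le\|y-f^*\|_n$.

The estimator and oracle in Theorem 1 of [1] satisfy these conditions under that theorem's assumptions. So does least squares over any subclass of $\mathcal F$ containing $f^*$. Define
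$$\ell=\log\big(e\,nsd\,(1+B+L+1/\sigma)\big),\qquad \Gamma=\min\{\log(eP/s),\ \ell\},\qquad K=\big(\ell(d+\ell)\big)^{t/2}.$$

**Main Results.** The upper bound needs no condition on the sample size.

**Theorem 1.** *Assume (A1), fix $f^*\in\mathcal F$, and let $u>0$. With probability at least $1-2e^{-u}$, every $\hat f$ satisfying (A2) obeys*
$$\|\hat f-y^*\|_n\le\|f^*-y^*\|_n+C\sigma\sqrt{\frac{sD+u}{n}},$$
*in each of the following cases.*

*(1) The activation is arbitrary, $D=2^d\ell$, and $C$ depends only on $t$.*

*(2) The activation is the sigmoid, $D=\Gamma+\min\{2^d\log(e\ell),\,K\}$, and $C$ depends only on $t$ and $B$.*

To measure optimality, define the minimax risk over worst-case designs,
$$\mathfrak R(\phi)=\sup_{\|x_1\|_2,\dots,\|x_n\|_2\le1}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F}\ \mathbb E_{y^*=f}\|\tilde f-f\|_n^2 ,$$
where the infimum is over all estimators. Applying Theorem 1 to least squares over $\mathcal F$ and integrating over $u$ gives $\mathfrak R(\phi)\lesssim\sigma^2sD/n$.

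**Theorem 2.** *Fix $t,B,L$ and $\eta\in(0,1)$. Let $\sigma\ge1$ and $n\ge n_0$. Here $n_0$, $C_0$ and the implied constants depend only on $t,B,L,\eta$.*

*(1) There is an activation $\phi_0$ satisfying (A1), depending only on $L$, such that*
$$\mathfrak R(\phi_0)\gtrsim\frac{\sigma^2s2^d\ell}{n}\qquad\text{whenever } s\le p\text{ and }\sigma^2s\,64^d\le n^{1-\eta}.$$

*(2) Let $\phi$ be the sigmoid. If $d>t$, $s\le\binom pt$ and $\sigma^2sd^{t/2}\le n^{1-\eta}$, then*
$$\mathfrak R(\phi)\gtrsim\frac{\sigma^2s}{n}\big(\Gamma+\min\{2^d,K\}\big).$$

*(3) If, in addition to the conditions of (2), $2^d\le\ell^{t-\eta}$ and $\exp(C_0\log^2\ell)\le s\le p/t$, then*
$$\mathfrak R(\phi)\gtrsim\frac{\sigma^2s2^d\log\ell}{n}.$$

In all three parts $\ell\asymp\log n$. The sample-size condition in (2) describes the range in which the sigmoid upper bound is polynomially small. The lower threshold on $s$ in (3) is $n^{o(1)}$.

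We always have $\Gamma\le\ell\le K$. Also $K\asymp\ell^t$ for $d\le\ell$, while $K\asymp(d\ell)^{t/2}\lesssim2^d$ for $d\ge\ell$. The two theorems therefore give the following rates.

**Corollary 3.** *Under the conditions of Theorem 2(2), least squares attains the minimax rate*
$$\mathfrak R(\phi)\asymp\frac{\sigma^2s}{n}\times\begin{cases}\Gamma+2^d\log\log n,&\text{under the conditions of Theorem 2(3)},\\ (\log n)^t,& t\log_2\ell\le d\le\ell,\\ (d\log n)^{t/2},& d\ge\ell.\end{cases}$$

In all other cases covered by Theorem 2(2), the bounds differ by at most $O(\log\log n)$. They also match whenever $\Gamma\gtrsim2^d\log\ell$, for example at fixed depth with $P/s\ge\log n$.

**Hierarchy.** Let $t=2$ and $s\ge3$, and impose weak or strong hierarchy on the selected effects through the indicator variables of [1]. The resulting class is contained in $\mathcal F$, so Theorem 1 applies. It also contains the unconstrained class of sparsity $\lfloor s/3\rfloor$, because missing main effects can be selected with zero leaves. Hence Theorem 2 and Corollary 3 hold under either hierarchy, with different constants.

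**Discussion of previous work.** Fix $\sigma,B,L$ and assume the sample-size conditions of [1, Theorem 1]. The squared remainder in our Theorem 1(1) is then smaller than theirs by a power of $n$, for both $t=1$ and $t=2$. Theorem 2(1) shows that their assumptions permit no uniformly better order. For the sigmoid, Theorem 1(2) also improves on parameter counting: it gives $\log\log n/n$ for a model of fixed size, and growth of order $d^{t/2}$ in place of $2^d$ for deep trees.

## 5 Conclusion

Least squares over sparse additive sigmoid trees is minimax optimal in three regimes of depth, with rates smaller than the parameter count suggests. For general Lipschitz activations, parameter counting is optimal. We have not closed the $\log\log n$ gap for $\ell^{t-\eta}<2^d<\ell^t$, or for shallow trees with $s$ outside the range of Theorem 2(3). We have also not optimized the dependence on $B$. Our lower bounds concern worst-case designs, and particular designs may allow faster rates.

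# Supplementary Material

## A Properties of Soft Trees

Write $\psi=2\phi-1$ and $\chi(x)=\prod_{j=1}^t\psi(Bx_j)$. For the sigmoid, $\psi(v)=\tanh(v/2)$.

**Lemma A.1.** *Consider two depth-$d$ trees with leaves in $[-B,B]$, possibly with different activations. Suppose that at a given point their split values lie in $[0,1]$ and differ by at most $\alpha$ at every node. If corresponding leaves differ by at most $\beta$, the outputs differ by at most $2Bd\alpha+\beta$.*

*Proof.* Every subtree has output in $[-B,B]$. Changing the root split therefore changes the output by at most $2B\alpha$. The remaining difference is a convex combination of the differences of the two subtrees. Induct on $d$. ∎

**Lemma A.2.** *Suppose $\phi(0)=1/2$. The following constructions use weights of norm at most $B$.*

*(a) A tree can be rewritten at any larger depth with the same leaf bound.*

*(b) If $\|w_a\|_2\le B$, then $\sum_{a=1}^Rc_a\psi(w_a^\top x)$ is a tree of depth $\lceil\log_2R\rceil+1$ with leaves bounded by $2R\|c\|_\infty$.*

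*(c) Multiplication by $\chi$ adds $t$ to the depth and preserves the leaf bound.*

*Proof.* For (a), add splits with identical children. A split with children $T$ and $-T$ outputs $\psi(w^\top x)T(x)$, which gives (c). For (b), use $\lceil\log_2R\rceil$ levels of zero weights to average at most $2R$ trees of the form $o\,\psi(w^\top x)$. ∎

## B Proofs of Main Results

### B.1 Preliminaries

Constants $c,C$ may change from line to line, and depend only on the quantities allowed in the theorem being proved. Put
$$\xi(g)=\frac1{\sigma\sqrt n}\sum_i\varepsilon_ig(x_i),\qquad \omega(\mathcal G)=\mathbb E\sup_{g\in\mathcal G,\ \|g\|_n>0}\frac{|\xi(g)|}{\|g\|_n},\qquad\delta=\frac\sigma n,$$
with $\sup\emptyset=0$. If $\mathcal G$ lies in a $k$-dimensional linear space, then $\omega(\mathcal G)\le\sqrt k$. We use Gaussian concentration and Dudley's entropy integral [14], and the following classical facts.

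**(F1)** [12] If $m\ge k$, then $m$ real polynomials of degree at most $\Delta\ge1$ in $k$ variables realize at most $(4e\Delta m/k)^k$ sign vectors in $\{\pm1\}^m$.

**(F2)** [15, Theorem 8.1, applied in each variable] Suppose $F$ is holomorphic near the product of $t$ filled ellipses with foci $\pm1$ and semi-axes $\cosh h,\sinh h$, and $|F|\le A$ on that product. Then its Chebyshev coefficients satisfy $|c_\alpha|\le2^tAe^{-h|\alpha|}$, where $|\alpha|=\sum_j\alpha_j$.

**(F3)** [16] Interpolation at the $k$ zeros of the degree-$k$ Chebyshev polynomial has Lebesgue constant at most $1+\log k$. If $Q$ has degree at most $k$ and $|Q|\le1$ on $[-1,1]$, then $|Q'|\le k^2$ there and $|\partial_\theta^2Q(\cos\theta)|\le k^2$ (the Markov and Bernstein inequalities).

**(F4)** [17] Let $b_j(\mu)=\binom mj\big(\frac{1+\mu}2\big)^j\big(\frac{1-\mu}2\big)^{m-j}$ on $[-1,1]$, and define
$$\mathcal M_mg=\sum_{j=0}^m\frac{\int gb_j}{\int b_j}\,b_j.$$
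The Legendre polynomial of degree $i\le m$ is an eigenfunction of $\mathcal M_m$, with eigenvalue $\frac{m!\,(m+1)!}{(m-i)!\,(m+i+1)!}$.

### B.2 Technical Lemmas

The first four lemmas serve the upper bounds.

**Lemma B.1.** *Let $\mathcal G_1,\dots,\mathcal G_N$ be deterministic classes such that every $f-f^*$, $f\in\mathcal F$, is within $\|\cdot\|_n$-distance $\delta$ of a member of their union. Put $\gamma=\max_j\omega(\mathcal G_j)+\sqrt{2(\log N+u)}$. With probability at least $1-2e^{-u}$, (A2) implies*
$$\|\hat f-y^*\|_n\le\|f^*-y^*\|_n+4\sigma(\gamma+1)/\sqrt n.$$

*Proof.* By Gaussian concentration and a union bound, two events hold together with the stated probability: $|\xi(g)|\le\gamma\|g\|_n$ on $\bigcup_j\mathcal G_j$, and $\|\varepsilon\|_2/\sigma\le\sqrt n+\gamma$. Then for every $f\in\mathcal F$,
$$|\xi(f-f^*)|\le\gamma(\|f-f^*\|_n+\delta)+(\sqrt n+\gamma)\delta\le\gamma\|f-f^*\|_n+(2\gamma+1)\sigma/\sqrt n .$$
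Write $a=\|\hat f-y^*\|_n$, $b=\|f^*-y^*\|_n$ and $r=\sigma(\gamma+1)/\sqrt n$. Expanding the squares in (A2) gives
$$a^2\le b^2+\frac{2\sigma}{\sqrt n}\,\xi(\hat f-f^*)\le b^2+2r(a+b)+2r^2.$$
Thus $(a-r)^2\le(b+r)^2+2r^2$, and $a\le b+4r$. ∎

For a tuple $\mathbb J=(J_1,\dots,J_s)$ of sets of size at most $t$, let $\mathcal F_{\mathbb J}$ consist of the sums of admissible trees on these sets. Repeated and empty sets are allowed.

**Lemma B.2.** *There is a deterministic list of at most $e^{Cs\Gamma}$ tuples such that every $f\in\mathcal F$ is within distance $\delta/2$ of a member of a listed class $\mathcal F_{\mathbb J}$. Here $C$ depends only on $t$.*

*Proof.* If $\Gamma=\log(eP/s)$, list all $\binom Ps\le(eP/s)^s$ supports.

Otherwise $\Gamma=\ell$. Call feature $j$ light if $n^{-1}\sum_ix_{ij}^2\le\theta^2$. Since $\|x_i\|_2\le1$, at most $\theta^{-2}$ features are not light. Set all weights on light features to zero. By Lemma A.1, the tree on $J$ changes at $x_i$ by at most $2dLB^2\|x_{i,J'}\|_2$, where $J'$ is the light part of $J$. Hence $f$ moves by at most $2sdLB^2\sqrt t\,\theta$ in $\|\cdot\|_n$. This is at most $\delta/2$ for $\theta=e^{-C\ell}$. The other features form at most $(1+\theta^{-2})^{ts}$ tuples. ∎

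**Lemma B.3.** *If $\Phi:\mathbb R^k\to\mathbb R^n$ is a polynomial map of degree at most $\Delta\ge1$, then $\omega(\Phi(\mathbb R^k))\le C\sqrt{k\log(e\Delta)}$ for an absolute constant $C$.*

*Proof.* Normalize the nonzero vectors of the image to unit length, and suppose $N\ge2$ of them have pairwise distances at least $\epsilon\in(0,2]$. A Gaussian hyperplane through the origin separates any given pair with probability at least $\epsilon/\pi$. Take $m=\max\{k,\lceil2\pi\epsilon^{-1}\log N\rceil\}$ independent hyperplanes. Since $\binom N2e^{-m\epsilon/\pi}\le1/2$, some choice gives the $N$ vectors distinct sign patterns with no zero entries.

These are sign patterns of $m$ polynomials of degree at most $\Delta$. With $v=k^{-1}\log N$, (F1) gives
$$e^v\le4e\Delta(1+2\pi v/\epsilon)\le(16\pi e\Delta/\epsilon)\,e^{v/2}.$$
So $\log N\le2k\log(16\pi e\Delta/\epsilon)$. Dudley's integral completes the proof. ∎

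**Lemma B.4.** *On $[-1,1]^t$, every admissible sigmoid tree is uniformly within $\delta/(2s)$ of a polynomial of degree at most $C\sqrt{\ell(d+\ell)}$.*

*Proof.* For real $a$ and $|b|<\pi$,
$$|1+e^{a+ib}|^2=(1+e^a)^2-4e^a\sin^2(b/2)\ge(1+e^a)^2\cos^2(b/2).$$
Consequently, for $|b|\le2$,
$$|\phi(a+ib)|+|1-\phi(a+ib)|\le\frac1{\cos(b/2)}\le e^{b^2/4}.$$
Set $h=\min\{1,(B\sqrt t)^{-1}\}\sqrt{\ell/(d+\ell)}$. On the ellipses of (F2), every split has $|\operatorname{Im}w^\top z|\le2B\sqrt t\,h\le2$. The tree is therefore holomorphic there. Induction on depth bounds its modulus by $Be^{dtB^2h^2}\le Be^\ell$.

By (F2), truncating its Chebyshev series at total degree $k$ leaves an error of at most
$$2^tBe^\ell\sum_{|\alpha|>k}e^{-h|\alpha|}\le2^tBe^{\ell-hk/2}(4/h)^t.$$
We have $1/h\le Ce^\ell$ and $\delta/s\ge e^{-\ell}$. Thus $k=\lceil C\ell/h\rceil$ suffices. ∎

The remaining lemmas serve the lower bounds. The first is a version of Assouad's argument with several alternatives per coordinate.

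**Lemma B.5.** *Let $z_1,\dots,z_N$ lie in the unit ball of $\mathbb R^p$, with $N\le n$. Let $v_{g,a}\in\mathbb R^N$, for $g\in[G]$ and $a\in[M]$, satisfy*
$$\tfrac14\|c\|_2\le\Big\|\sum_{g,a}c_{g,a}v_{g,a}\Big\|_2\le\|c\|_2\quad\text{for all }c.\tag{B.1}$$
*Suppose that for all $a\in[M]^G$ and $c\in[-\epsilon,\epsilon]^G$, some $f\in\mathcal F$ has $(f(z_i))_i=\sum_gc_gv_{g,a_g}$. If $\epsilon^2\ge\sigma^2N\log(2M)/n$, then $\mathfrak R(\phi)\gtrsim\sigma^2G\log(2M)/n$.*

*Proof.* Form a design of size $n$ by repeating each point between $n/(2N)$ and $2n/N$ times. Put $\zeta^2=\sigma^2N\log(2M)/(4n)$. Draw the labels $(a_g,c_g)$ independently and uniformly from $[M]\times\{\pm\zeta\}$.

Condition on all labels but the $g$-th, and let $\mathbb P_0$ be the law of the data with $c_g=0$. Each of the $2M$ candidate laws $\mathbb P_h$ has a mean within squared distance $\frac12\sigma^2\log(2M)$ of the mean of $\mathbb P_0$. Its likelihood ratio thus has second moment at most $(2M)^{1/2}$ under $\mathbb P_0$. By Cauchy–Schwarz, $\mathbb P_h(E)\le(2M)^{1/4}\mathbb P_0(E)^{1/2}$ for every event $E$. Averaging over the cells of a partition shows that any decoder finds the $g$-th label with probability at most $(2M)^{-1/4}<0.85$.

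By (B.1), two functions whose labels differ in $j$ places have squared $\|\cdot\|_n$-distance at least $j\zeta^2/(16N)$. Replacing an estimator by the nearest candidate at most doubles its error. Its average risk is therefore at least $0.15\,G\zeta^2/(64N)$. ∎

**Lemma B.6.** *Let $\mathcal V\subset\mathbb R^R$ be compact, with $\max_{v\in\mathcal V}|v^\top c|\ge\kappa\|c\|_\infty$ for all $c$, where $\kappa>0$. Then some $R\times R$ matrix $A$ with rows in $\mathcal V$ has $\|A^{-1}\|_{\infty\to\infty}\le R/\kappa$.*

*Proof.* The set $\mathcal V$ spans $\mathbb R^R$. Choose the rows to maximize $|\det A|$. By Cramer's rule, each $v\in\mathcal V$ is a combination of the rows with coefficients in $[-1,1]$. Hence $\kappa\|c\|_\infty\le R\|Ac\|_\infty$. ∎

**Lemma B.7.** *Let $\phi$ be the sigmoid. There are $0<\rho_0\le1/(2t)$ and $C$, depending only on $t,B$, with the following property. For every integer $r\ge1$ there are $R=r^t$ weights $w_a\in\mathbb R^t$ of norm at most $B$ such that the functions $\psi_a(x)=\psi(w_a^\top x)$ satisfy*
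$$\max_{x\in[\rho/2,\rho]^t}\Big|\sum_ac_a\psi_a(x)\Big|\ge\rho^{Cr}\|c\|_\infty\qquad\text{for all }c\text{ and }0<\rho\le\rho_0 .$$

*Proof.* Consider $k+1\ge2$ equispaced nodes spanning a fixed interval of length $l$. The denominators of their Lagrange polynomials have modulus $j!\,(k-j)!\,(l/k)^k\ge(l/2e)^k$. So the absolute values of the coefficients of each Lagrange polynomial sum to at most $C^k$. By tensor interpolation, every coefficient of a polynomial of degree at most $k$ in $t$ variables is at most $C_1^k$ times its maximum modulus on $[1/2,1]^t$, for some $C_1\ge1$.

Take the $w_a$ on a positive product grid whose squared coordinates are $r$ equispaced nodes spanning $[B^2/(2t),B^2/t]$. For $r=1$, use any one point of this interval. Let $F=\sum_ac_a\psi_a$, and normalize so that $|c_{a^*}|=\|c\|_\infty=1$.

Let $\lambda_1,\dots,\lambda_t$ be the Lagrange polynomials that select the squared coordinates of $w_{a^*}$, and put $Q(v)=v_1\prod_j\lambda_j(v_j^2)$. Then $|\sum_ac_aQ(w_a)|\ge B/\sqrt{2t}$. The monomials of $Q$ have odd degree at most $2tr$, and its absolute coefficients sum to at most $C^r$. So some $\alpha$ with odd $|\alpha|\le2tr$ satisfies $|\sum_ac_aw_a^\alpha|\ge C^{-r}$.

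The expansion
$$\tanh(v/2)=\sum_{i\ge0}\frac{4v}{v^2+(2i+1)^2\pi^2}$$
shows that, for odd $j$, the $j$-th Taylor coefficient of $\psi$ has modulus between $4\pi^{-j-1}$ and $1$. The coefficient of $x^\alpha$ in $F$ is the product of the $|\alpha|$-th such coefficient, a multinomial coefficient, and $\sum_ac_aw_a^\alpha$. Since $\rho\le1/2$, the coefficient of $x^\alpha$ in $F(\rho x)$ has modulus at least $\rho^{C_2r}$.

Choose $\rho_0$ so that $B\sqrt t\,\rho_0\le1/(2C_1)$. On $[0,\rho]^t$, the Taylor remainder of $F$ beyond degree $k$ is then at most $R(2C_1)^{-k}$. For $k\ge2tr$, the coefficient bound of the first paragraph gives
$$\rho^{C_2r}\le C_1^k\max_{[\rho/2,\rho]^t}|F|+R\,2^{-k}.$$
Take $k=\lceil C_3r\log(1/\rho)\rceil$, with $C_3$ so large that $k\ge2tr$ and the last term is at most half the left side. The claim follows. ∎

**Lemma B.8.** *Let $Q$ be a polynomial in $t$ variables of degree at most $k\le m/2$ in each. Then $Q(\psi(Bx_1),\dots,\psi(Bx_t))$ is a tree of depth $tm$, with weights of norm $B$ and leaves bounded by $e^{4tk^2/m}\max_{[-1,1]^t}|Q|$.*

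*Proof.* Work first on univariate polynomials of degree at most $k$, with the supremum norm. The operator $\mathcal Dg=-((1-\mu^2)g')'$ has eigenvalue $i(i+1)$ on the Legendre polynomial of degree $i$. With $\mu=\cos\theta$, we have $\mathcal Dg=-\partial_\theta^2g+\mu g'$. So $\|\mathcal D\|\le2k^2$ by (F3).

By telescoping, the eigenvalue in (F4) equals $\prod_{j>m}\big(1-\frac{i(i+1)}{j(j+1)}\big)$. This link between $\mathcal M_m$ and $\mathcal D$ is classical; see [18]. It gives
$$\|\mathcal M_m^{-1}\|\le\prod_{j>m}\Big(1-\frac{2k^2}{j(j+1)}\Big)^{-1}\le e^{4k^2/m},$$
where we used $(1-v)^{-1}\le e^{2v}$ for $0\le v\le1/2$.

Apply $\mathcal M_m^{-1}$ to $Q$ in each variable, and call the result $g$. Then $Q=\sum o_{j_1\dots j_t}\prod_ib_{j_i}(\mu_i)$, where each coefficient is a weighted average of $g$. The coefficients therefore obey the stated bound.

Build a tree with $t$ blocks of $m$ levels, using the weight $Be_i$ throughout block $i$. Give a leaf the value $o_{j_1\dots j_t}$ if, for each $i$, its path takes the $\phi$-branch $j_i$ times in block $i$. This tree has the required output. ∎

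### B.3 Proof of Theorem 1

By Lemmas B.1 and B.2, it suffices to approximate each listed class $\mathcal F_{\mathbb J}-f^*$ within $\delta/2$ by few classes of small width $\omega$.

**Part (1).** Round all weights and leaves to $\theta$-nets of their ranges. By Lemma A.1, a sum of $s$ trees moves by at most $s(2BdL+1)\theta$. This is at most $\delta/2$ for $\theta=e^{-C\ell}$. There are at most
$$(1+2B/\theta)^{s(t+1)2^d}\le e^{Cs2^d\ell}$$
rounded functions for each tuple. Use each rounded function, minus $f^*$, as a singleton class in Lemma B.1. These classes have $\omega\le1$. Since $\Gamma\le\ell$, we obtain $\gamma^2\le C(s2^d\ell+u)$.

**Part (2).** We have two approximations, each using one class per tuple.

First, by Lemma B.4, $\mathcal F_{\mathbb J}-f^*$ is within $\delta/2$ of a linear space of dimension at most $CsK$. This space has $\omega^2\le CsK$.

Second, by (F2), a polynomial of degree at most $C\ell$ approximates $\phi$ on $[-B,B]$ within $\min\{\delta/(4Bsd),\phi(-B)\}$. Its values on that interval lie in $[0,1]$. Substituting it for $\phi$ moves each member of $\mathcal F_{\mathbb J}$ by at most $\delta/2$, by Lemma A.1. After subtracting $f^*$, the vector of fitted values is a polynomial map of degree at most $Cd\ell$ in at most $s(t+1)2^d$ weights and leaves. Lemma B.3 gives $\omega^2\le Cs2^d\log(ed\ell)$.

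If $d\le\ell$, then $\log(ed\ell)\le2\log(e\ell)$, and we use the better approximation. If $d>\ell$, then $K\le C2^d$, and we use the first. In both cases
$$\gamma^2\le C\big(s\Gamma+s\min\{2^d\log(e\ell),K\}+u\big).\qquad∎$$

### B.4 Proof of Theorem 2

Throughout, $n$ is sufficiently large and $\ell\asymp\log n$.

**Part (1).** Put $c_L=\min\{L/3,1/2\}$. Define $\phi_0(v)=\frac12+c_Lv^2\sin(1/v)$ on $[-1,1]$, with $\phi_0(0)=1/2$, and extend it continuously by constants. It takes values in $[0,1]$ and satisfies (A1).

Let $m_0=2^{d-1}$, $M=\lfloor n^{\eta/5}\rfloor$, $R=m_0M$ and $\vartheta_0=2\pi\lceil1/B\rceil$. For $a,b\in[R]$ set
$$w_a=\frac Ba,\qquad\vartheta_b=\vartheta_0+\frac{\pi b}{R+1},\qquad z_b=\frac1{B\vartheta_b}\in(0,1].$$
Then $\psi(w_az_b)=2c_L(a\vartheta_b)^{-2}\sin\frac{\pi ab}{R+1}$. The vectors
$$v_a=\Big(\frac{\vartheta_0^2}{\vartheta_b^2}\sqrt{\frac2{R+1}}\,\sin\frac{\pi ab}{R+1}\Big)_{b\in[R]}$$
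satisfy (B.1), since the discrete sine transform is orthogonal and $\vartheta_0^2/\vartheta_b^2\in[4/9,1]$. The vector $(\psi(w_az_b))_b$ equals $v_a$ times a factor of at least $cR^{-3/2}$.

Split $[R]$ into $m_0$ groups of size $M$. By Lemma A.2, one admissible main effect can use any one function $\psi(w_ax)$ from each group, with coefficients up to $B/(2m_0)$ in modulus. Such effects vanish at $0$. Place the points $z_b$ on each of $s$ coordinate axes.

Lemma B.5 applies with $G=sm_0$, $N=sR\le n$ and $\epsilon=c\,m_0^{-1}R^{-3/2}$, because
$$\frac{\sigma^2N\log(2M)}{n\epsilon^2}\le\frac{C\sigma^2sm_0^6M^4\log n}{n}\le Cn^{-\eta/5}\log n\le1.$$
This proves (1).

**Part (2): the selection term.** Let $M=\min\{\lfloor\binom pt/s\rfloor,\lfloor n^{\eta/2}\rfloor\}$. Since $P\le2^t\binom pt$, we have $\log(2M)\gtrsim\Gamma$. Choose $sM$ distinct $t$-element sets, divide them into $s$ groups of size $M$, and take the points $t^{-1/2}\mathbf 1_J$.

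For $|c|\le B$, the tree $c\chi(x_J)$ is admissible. It equals $c\,\psi(B/\sqrt t)^t$ at the point indexed by $J$ and vanishes at all the others. Lemma B.5 applies with coordinate vectors, $G=s$, $N=sM$ and a constant $\epsilon$. It gives $\mathfrak R(\phi)\gtrsim\sigma^2s\Gamma/n$.

**Part (2): the estimation term.** We prove the following claim.

*Claim.* There are $R\asymp\min\{2^d,K\}$ points in the unit ball of $\mathbb R^t$ at which any values of modulus at most $n^{-\eta/3}$ can be interpolated by an admissible tree that vanishes on all coordinate hyperplanes.

Given the claim, embed these points in the coordinates of each of $s$ distinct $t$-element sets, with zeros elsewhere. A tree attached to one set vanishes at the points of every other set. Lemma B.5 then applies with coordinate vectors, $M=1$, $G=N=sR$ and $\epsilon=n^{-\eta/3}$, because $\sigma^2sR/n\le Cn^{-\eta}\ell^t$. It gives $\mathfrak R(\phi)\gtrsim\sigma^2sR/n$. Together with the selection bound, this proves (2).

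*Proof of the claim for $d\le\ell$.* Apply Lemma B.7 with $\rho=\rho_0$ and
$$r=\min\{\lfloor2^{(d-t-1)/t}\rfloor,\ \lfloor c\ell\rfloor\}\ge1.$$
Choose $c$ so small that $\kappa=\rho_0^{Cr}\ge n^{-\eta/4}$. Then $R=r^t\asymp\min\{2^d,K\}$.

Lemma B.6 gives $R$ points of $[\rho_0/2,\rho_0]^t$ at which the evaluation matrix of the $\psi_a$ has inverse norm at most $R/\kappa$. At these points $\chi$ is bounded below by a positive constant. Since $R\le2^{d-t-1}$, Lemma A.2 shows that $\chi\sum_ac_a\psi_a$ is admissible whenever all $|c_a|\le B/(2R)$. These trees interpolate all values up to a constant multiple of $\kappa/R^2$, which exceeds $n^{-\eta/3}$.

*Proof of the claim for $d>\ell$.* Let $m=\lfloor d/t\rfloor$, and let $k$ be the largest odd integer not exceeding $c\sqrt{d\ell}$. For small $c$, we have $k\le m/2$ and $e^{4tk^2/m}\le n^{\eta/4}$.

The Chebyshev zeros are $\sin(j\pi/k)$ for $|j|\le(k-1)/2$. They include $0$, and at least $\lfloor k\psi(B/\sqrt t)/\pi\rfloor$ of them lie in $(0,\psi(B/\sqrt t)]$. Under $\mu_j=\psi(Bx_j)$, the product grid of the latter corresponds to $R\asymp k^t\asymp K\asymp\min\{2^d,K\}$ points of the unit ball.

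Extend the prescribed values by zero to the full tensor grid of Chebyshev zeros, and interpolate by a polynomial $Q$ of degree less than $k$ in each variable. This polynomial vanishes whenever some $\mu_j=0$. By (F3) and Lemma B.8, it yields a tree of depth at most $d$ with leaves bounded by
$$n^{\eta/4}(1+\log k)^t\,n^{-\eta/3}\le B.$$
This proves the claim.

**Part (3).** We first construct linear measurements under which many sigmoids are nearly orthogonal. We then construct a design on which additional main effects cancel everything except those measurements. Set
$$r=\lfloor\ell^{1-\eta/(2t)}\rfloor,\quad R=r^t,\quad m=\lceil\log_2R\rceil+1,\quad q=2mR,\quad H=q^m,\quad\rho=\big(4(t+1)H\big)^{-1/2}.$$
Then $\log H=O(\log^2\ell)$, so a large enough $C_0$ ensures $s\ge2H$. For large $n$ we have $\rho\le\rho_0$. Take the functions $\psi_a$ of Lemma B.7. Since $r\log^2\ell=o(\ell)$, the constant $\kappa=\rho^{Cr}$ in that lemma is $n^{-o(1)}$.

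*Step 1: the measurements.* Each $F=\sum_ac_a\psi_a$ vanishes at $0$, and $t\rho\le1$. Lemma B.7 therefore implies
$$\max_{j\in[t],\ z\in[0,\rho]^t}|\partial_jF(z)|\ge\kappa\|c\|_\infty.$$
By Lemma B.6, there are pairs $(j_b,z_b)$, $b\in[R]$, for which the matrix $A_{ba}=\partial_{j_b}\psi_a(z_b)$ has $\|A^{-1}\|_{\infty\to\infty}\le\Lambda:=R/\kappa$. Put $\tau=c\rho/(R\Lambda^2)$, and for $k\in[R]$ define
$$\nu_k(F)=\sum_{b=1}^R\Big[F\big(z_b+\tau(A^{-1})_{kb}\,e_{j_b}\big)-F(z_b)\Big].$$
For small $c$, all evaluation points lie in $[-2\rho,2\rho]^t$, and Taylor's theorem gives
$$\big|\nu_k(\psi_a)/\tau-\mathbf 1\{k=a\}\big|\le C\tau\Lambda^2\le\frac1{2R}.$$
The matrix $(\nu_k(\psi_a)/\tau)$ is thus within $1/2$ of the identity in operator norm. Hence the vectors $v_a=(\nu_k(\psi_a)/(2\tau))_{k\in[R]}$ satisfy (B.1).

There are $2^{m-1}\ge R$ subsets $U\subseteq[m]$ of each parity. Define $h_k(U)\in[-2\rho,2\rho]^t$ as follows. Assign the $R$ shifted points in $\nu_k$ to $R$ subsets with $m-|U|$ even. Assign the $R$ unshifted points to $R$ subsets with $m-|U|$ odd. Assign $0$ to all other subsets. Whenever $F(0)=0$,
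$$\nu_k(F)=\sum_{U\subseteq[m]}(-1)^{m-|U|}F(h_k(U)).\tag{B.2}$$

*Step 2: the design.* For $Y,Z\in\{0,\dots,q\}^m$, write $Y\preceq Z$ if $Y_i\in\{0,Z_i\}$ for all $i$. Index the points by $(k,Z)\in[R]\times\{0,\dots,q\}^m$. They have two kinds of features.

- For each $S\in[q]^m$ there is a block of $t$ features. At $(k,Z)$ it equals $h_k(\{i:Z_i=S_i\})$.
- For each $k'\in[R]$ and each $Y$ with at least one zero entry, there is an auxiliary feature. At $(k,Z)$ it equals $\rho\,\mathbf 1\{k=k',\ Y\preceq Z\}$.

There are $H$ blocks. The number of auxiliary features is
$$R\big((q+1)^m-q^m\big)\le RH(e^{m/q}-1)\le H.$$
Each point therefore has squared norm at most $4\rho^2(t+1)H=1$. There are $R(q+1)^m\le2RH$ points.

*Step 3: cancellation.* Put $m_0=2^{d-1}$ and $M=\lfloor R/m_0\rfloor\gtrsim\ell^{\eta/2}$. Choose $m_0$ disjoint groups of $M$ indices in $[R]$. On block $S$ place the function
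$$F_S=\sum_{g=1}^{m_0}c_{S,g}\,\psi_{a(S,g)},\qquad|c_{S,g}|\le\epsilon_0:=\frac{B\psi(B\rho)}{2^mHm_0},$$
where $a(S,g)$ is any index in group $g$. It is an admissible tree by Lemma A.2.

For $V\subseteq[m]$, let $\beta_{S,k}(V)=\sum_{U\subseteq V}(-1)^{|V\setminus U|}F_S(h_k(U))$. By Möbius inversion, block $S$ contributes
$$\sum_{Y\preceq S}\beta_{S,k}(\operatorname{supp}Y)\,\mathbf 1\{Y\preceq Z\}$$
at the point $(k,Z)$. By (B.2), the term $Y=S$ equals $\nu_k(F_S)\mathbf 1\{Z=S\}$.

Every other $Y$ in this sum has a zero entry. After summing over $S$, the coefficient of the indicator belonging to the auxiliary feature $(k',Y)$ has modulus at most
$$H2^mm_0\epsilon_0=B\psi(B\rho).$$
That feature takes only the values $0$ and $\rho$. A main effect $o\,\psi(Bx)$ on it, with a suitable $|o|\le B$, therefore cancels this term exactly.

We have obtained a sum of at most $2H$ admissible trees. It vanishes at $(k,Z)$ if $Z$ has a zero entry. For each $S\in[q]^m$, its vector of values at the points $(k,S)$, $k\in[R]$, is
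$$\big(\nu_k(F_S)\big)_k=\sum_g2\tau c_{S,g}\,v_{a(S,g)}.$$

*Step 4: replication.* Take $\lfloor s/(2H)\rfloor$ copies of this construction on disjoint sets of features. Each copy has its own points, which are zero in the features of the other copies. This uses at most $s$ trees and at most $ts\le p$ features. All the trees vanish at the origin, so the copies do not affect one another.

The vectors for different blocks and copies have disjoint supports, so (B.1) holds for the whole family. In the notation of Lemma B.5,
$$G=\lfloor s/(2H)\rfloor Hm_0\ge s2^d/8,\qquad N\le sR\le n,\qquad\epsilon=2\tau\epsilon_0=n^{-o(1)}.$$
Finally, $\sigma^2N\log(2M)/n\le n^{-\eta+o(1)}\le\epsilon^2$, and $\log(2M)\gtrsim\log\ell$. Lemma B.5 gives $\mathfrak R(\phi)\gtrsim\sigma^2s2^d\log\ell/n$. ∎
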